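\documentclass[a4paper,11pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ba}{\mathbb{B}}
\newcommand{\eps}{\epsilon}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\PSsub}{\mathcal{P}_{S,sub}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\inte}{int}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Subdivision with Uncertainties: Sharp Convergence Orders for Almost Every Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article we study how fast subdivision techniques converge when a map $g$ on $\R^n$, for instance a multiobjective descent step, is only known up to a Euclidean error $\eps$. The set to be computed is the attractor $A_\eps$ of all $\eps$-orbits. We assume that orbits starting in it stay in the interior of the initial box, but we assume no hyperbolicity. For every continuous $g$, the map $\eps\mapsto A_\eps$ is H\"older continuous with exponent $2/(n+1)$ at almost every $\eps$. If $Dg$ is Lipschitz continuous and $n\le3$, a Sard theorem for error bounds raises the exponent to $1$. For $n\ge4$ the exponent $2/(n+1)$ is optimal in this class, even among multiobjective steepest descent maps. For open Lipschitz maps, $n\ge2$ and almost every $\eps$, an adaptive subdivision algorithm attains these orders in the box size $h$ with $O(h^{1-n})$ evaluations of $g$.
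\end{abstract}

\section{Introduction}
When several criteria are optimized for a technical system, the objectives are rarely known exactly. Parameters are uncertain, and expensive models are replaced by reduced ones. A descent method built from such data is a dynamical system in which every step carries a bounded error. A reliable global method has to cover every point that the errors do not allow us to exclude. One would like to know how accurate this covering is for a given box size, and what it costs.

Set oriented methods compute such coverings by alternating subdivision and selection. They were introduced in \cite{DH97}, where convergence is proved in general and its speed is estimated under hyperbolicity; see \cite{Rie17} for implementable variants. In \cite{DSH05} they were applied to multiobjective optimization problems (MOPs). Peitz and Dellnitz \cite{PD16} extended this approach to inexact values and gradients. Their convergence theorem contains no rate. They also observed that the limit set becomes full-dimensional, so that the number of boxes grows rapidly, and they asked for an adaptive strategy that stops refining boxes known to be inside. Methods that follow only a boundary have been given for inexact Pareto critical sets \cite{BGD19} and for reachable sets in finite time \cite{Rie15}.

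Attractors of systems with bounded errors are also known as \emph{inflated attractors} \cite{KK00}. Gr\"une \cite{Gru02} showed that discretization errors for attractors are governed by their robustness under perturbations, which then has to be estimated for the system at hand. Continuity and discontinuity of invariant sets with respect to the size of the errors are studied in \cite{Gay04,LRR15}. The closest work to ours is \cite{KLR23}, where a minimal invariant set is shown to persist if its boundary is smooth and an associated \emph{boundary map} is normally hyperbolic. To our knowledge, no rate has been available without an assumption on robustness or hyperbolicity.

In this article we show that for almost every error bound, the uncertainty itself provides the robustness. Let $A_\eps$ be the attractor for the error bound $\eps$, subject to the containment condition \eqref{eq:A} below. Let $g\in C^{1,\beta}$, $0<\beta\le1$. We prove that the best exponent $\gamma$ for which
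\[
d_h(A_{\eps+\delta},A_\eps)=O(|\delta|^\gamma)\qquad(\delta\to0)
\]
holds for every such $g$ and almost every $\eps$ is
\begin{align}
\gamma=1\quad\text{if }n\le1+2\beta,\qquad\qquad \gamma=\frac{2}{n+1}\quad\text{if }n>1+2\beta. \label{eq:orders}
\end{align}
For maps with Lipschitz derivative the order thus drops from $1$ in dimension three to $2/5$ in dimension four. The order $2/(n+1)$ only requires continuity. For short gradient steps of a single $C^{n+1}$ objective, the order is $1$ in every dimension. If $n\ge2$ and $g$ is an open Lipschitz map, an adaptive subdivision algorithm attains these orders with $O(h^{1-n})$ evaluations of $g$, again for almost every $\eps$. All rates refer to $A_\eps$, which in the case of an MOP may be considerably larger than the Pareto set.

Several classical ideas enter the proofs. The exponent $2/(n+1)$ comes from the volume of a spherical cap, as in the approximation of convex bodies \cite{Dud74}. Sard theorems restricted to low dimensions are known for distance functions \cite{Fer76,Fu85} and in weak KAM theory \cite{FFR09}. We use an anisotropic form of the density argument that settles the borderline case of such theorems. Our counterexample builds on Whitney's functions with an interval of critical values \cite{Whi35}, in the additive form of \cite{Gri85}.

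Section~\ref{sec:setting} introduces the setting. In Section~\ref{sec:dependence} we prove the upper bounds in \eqref{eq:orders}. The adaptive algorithm is analyzed in Section~\ref{sec:algorithm}. Section~\ref{sec:sharp} shows that the exponent $2/(n+1)$ is optimal, and Section~\ref{sec:conclusion} lists what remains open.

\section{Descent Maps with Uncertainties}
\label{sec:setting}
We write $\|\cdot\|$ for the Euclidean norm, $\Ba_r(x)$ for the closed ball, $\Ba_r=\Ba_r(0)$, and $d_h$ for the Hausdorff distance. The positive constants $c,C$ may change from line to line.

Consider the problem
\begin{align}
\min_{x\in\R^n}\ (f_1(x),\ldots,f_k(x)) \tag{MOP}\label{eq:MOP}
\end{align}
with continuously differentiable objectives. The \emph{steepest descent direction} $q(x)$ is the negative of the shortest vector in the convex hull of $\nabla f_1(x),\ldots,\nabla f_k(x)$ \cite{SSW02}. Its zeros form the set $\PSsub$ of \emph{substationary points}, which contains the Pareto set. These points are fixed by the step $x\mapsto x+tq(x)$, and therefore belong to its attractor. If the step is computed from inexact gradients, they are only fixed up to an error. This leads to the following definition for a closed cube $Q\subset\R^n$ and an arbitrary continuous map $g:Q\to\R^n$.

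\begin{definition}
An \emph{$\eps$-orbit} is a finite or infinite sequence in $Q$ with $\|x_{j+1}-g(x_j)\|\le\eps$ for all $j$. The \emph{attractor} $A_\eps=A_\eps(g)$ is the set of end points $x_0$ of all $\eps$-orbits $(x_j)_{j\le0}$. We set $K_\eps=g(A_\eps)$.
\end{definition}

The set $A_0$ is the relative global attractor of \cite{DH97}. Throughout the article we fix $\eps_0>0$ and assume that
\begin{align}
A_0\ne\emptyset\qquad\text{and}\qquad K_{\eps_0}+\Ba_{\eps_0}\subset\inte Q. \tag{A}\label{eq:A}
\end{align}
This holds, for example, if $g(Q)+\Ba_{\eps_0}\subset\inte Q$.

\begin{lemma}\label{lem:basic}
Let $0\le\eps\le\eps+\delta\le\eps_0$.
\begin{itemize}
\item[(a)] $A_\eps$ is compact, and $A_\eps=\bigcap_{\eps'>\eps}A_{\eps'}$.
\item[(b)] $A_\eps=K_\eps+\Ba_\eps$. Hence $\dist(x,A_\eps)=\max\{0,\dist(x,K_\eps)-\eps\}$ and $A_\eps+\Ba_\delta\subset A_{\eps+\delta}$.
\item[(c)] If $\sup_Q\|\widehat g-g\|\le\delta\le\eps$, then $A_{\eps-\delta}\subset A_\eps(\widehat g)\subset A_{\eps+\delta}$.
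\end{itemize}
\end{lemma}
\begin{proof}
Part (a) follows by passing to diagonal subsequences of orbits. By definition $A_\eps=Q\cap(K_\eps+\Ba_\eps)$, so \eqref{eq:A} gives (b). Part (c) is the triangle inequality.
\end{proof}

\section{Dependence of the Attractor on the Error Bound}
\label{sec:dependence}
A box discretization acts like a small change of $\eps$. We therefore begin with the map $\eps\mapsto A_\eps$.

\subsection{Continuous Maps}
\begin{theorem}\label{th:holder}
Let $g$ be continuous and satisfy \eqref{eq:A}. For almost every $\eps\in(0,\eps_0)$ there is a constant $C$ such that
\[
d_h(A_\eps,A_{\eps'})\le C|\eps-\eps'|^{2/(n+1)}\qquad\text{for all }\eps'\in[0,\eps_0].
\]
\end{theorem}
\begin{proof}
Fix $\sigma>0$ and let $V(\eps)=\vol(K_\eps+\Ba_\sigma)$. Consider $2\sigma\le\eps<\eps'\le\eps_0$, put $\delta=\eps'-\eps$ and $d=d_h(A_\eps,A_{\eps'})$, and suppose that $\tau=\min\{d-\delta,\sigma\}$ is positive. By Lemma~\ref{lem:basic}~(b) there are $y\in A_{\eps'}$ and $w\in K_{\eps'}$ with
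\[
\dist(y,K_\eps)=\eps+d,\qquad\|y-w\|\le\eps'.
\]
Let $R=\eps+d-\sigma\ge\sigma$. The interior of $\Ba_R(y)$ misses $K_\eps+\Ba_\sigma$, whereas $\Ba_\sigma(w)\subset K_{\eps'}+\Ba_\sigma$. Since $\|y-w\|\le R+\sigma-\tau$, the ball $\Ba_R(y)$ contains a ball of radius $\sigma$ whose center is within $2\sigma-\tau$ of $w$. Its intersection with $\Ba_\sigma(w)$ contains a double cone of total height $\tau$ and base radius $\sqrt{\sigma\tau/2}$. Consequently,
\[
\tau^{(n+1)/2}\le C(n,\sigma)\,\big(V(\eps')-V(\eps)\big).
\]
The monotone function $V$ is differentiable almost everywhere. If one of $\eps,\eps'$ is a fixed point of differentiability and $\delta$ is small, we obtain $d\le\delta+C\delta^{2/(n+1)}$. For the remaining $\delta$ we use that $Q$ is bounded. Finally, let $\sigma\to0$ along a sequence.
\end{proof}

\subsection{Regular and Critical Error Bounds}
Now let $g\in C^1(Q)$, with Lipschitz constant $L_0$. For $0<\eps\le\eps_0$ we put
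\[
\Sigma_\eps=\{x\in\R^n\mid\dist(x,K_\eps)=\eps\},\qquad\text{so that}\quad\partial A_\eps\subset\Sigma_\eps\subset A_\eps.
\]
An $\eps$-orbit in $\Sigma_\eps$ uses the full error in every step, because $g(x_j)\in K_\eps$. Such orbits take the place of the boundary map of \cite{KLR23}.

\begin{definition}
An $\eps$-orbit in $\Sigma_\eps$ is called \emph{extremal}. Its unit \emph{normals} and its \emph{rates} are
\[
\nu_{j+1}=\frac{x_{j+1}-g(x_j)}{\eps},\qquad\lambda_j=\|Dg(x_j)^\top\nu_{j+1}\|.
\]
The bound $\eps$ is \emph{regular} if there is $N\ge1$ such that $\lambda_0\cdots\lambda_{N-1}<1$ for all extremal orbits $x_0,\ldots,x_N$. Otherwise it is \emph{critical}.
\end{definition}

\begin{lemma}\label{lem:regular}
If $\eps\in(0,\eps_0)$ is regular and $\eps'\mapsto A_{\eps'}$ is continuous at $\eps$, then this map is Lipschitz continuous in a neighborhood of $\eps$.
\end{lemma}
\begin{proof}
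Otherwise there are $\eps_l<\eps_l'$, both tending to $\eps$, such that $d_l=d_h(A_{\eps_l},A_{\eps_l'})\to0$ and $\eps_l'-\eps_l=o(d_l)$. Let $N$ be as in the definition. For each $l$ choose an $\eps_l'$-orbit $y_0,\ldots,y_N$ in $A_{\eps_l'}$ with $\dist(y_N,A_{\eps_l})=d_l$. Let $x_j\in A_{\eps_l}$ be nearest to $y_j$, and put $e_j=\|y_j-x_j\|/d_l\in[0,1]$. Along a subsequence, $y_j\to\bar x_j$ and $e_j\to\bar e_j$, where $\bar e_N=1$.

Lemma~\ref{lem:basic}~(b) gives $d_le_{j+1}\le\eps_l'-\eps_l+L_0d_le_j$, so all $\bar e_j$ are positive. For large $l$ we thus have $\dist(y_j,K_{\eps_l})=\eps_l+d_le_j$. As $K_{\eps_l}\to K_\eps$, the limit $(\bar x_j)$ is an extremal $\eps$-orbit. If $\nu$ is the unit vector in the direction of $y_{j+1}-g(x_j)$, then
\[
\eps_l+d_le_{j+1}\le\nu\cdot\big(y_{j+1}-g(x_j)\big)\le\eps_l'+\|Dg(x_j)^\top\nu\|\,d_le_j+o(d_l).
\]
In the limit, $\bar e_{j+1}\le\lambda_j\bar e_j$. Hence $1\le\lambda_0\cdots\lambda_{N-1}$, a contradiction.
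\end{proof}

The next lemma is a selection argument familiar from hyperbolic dynamics.

\begin{lemma}\label{lem:orbit}
If $\eps$ is critical, there is an extremal orbit $(x_j)_{j\le0}$ with $\pi_j:=\lambda_j\cdots\lambda_{-1}\ge1$ for all $j<0$.
\end{lemma}
\begin{proof}
By compactness it suffices to find, for each $N$, an extremal orbit $x_{-N},\ldots,x_0$ with this property. Suppose that there is none for some $N$. Again by compactness, there is $\vartheta\in(0,1)$ such that $\min_j\pi_j\le\vartheta$ for all extremal orbits with $N$ steps. From the end of an extremal orbit with $T$ steps we can then repeatedly remove blocks of at most $N$ steps, each with product at most $\vartheta$. The product of all $T$ rates is therefore at most $\max\{1,L_0\}^N\vartheta^{T/N-1}$. This is less than $1$ for large $T$, so $\eps$ is regular.
\end{proof}

\subsection{A Sard Theorem for Error Bounds}
Let $g\in C^{1,\beta}(Q)$ with $0<\beta\le1$, and fix $\eps_1\in(0,\eps_0)$. Constants in this subsection depend only on $n$, $g$, $Q$, $\beta$, $\eps_0$ and $\eps_1$. We will show that raising a critical bound by $\delta$ pushes $\Sigma_\eps$ outwards by at least $c\delta^{1/(1+\beta)}$, at a point that does not depend on $\delta$. In low dimensions there is too little room for this to happen on a set of bounds of positive measure.

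\begin{lemma}\label{lem:step}
There is a constant $C_0$ with the following property. Let $\eps_1\le\eps\le\eps'\le\eps_0$, let $x,x^+$ be an extremal $\eps$-orbit with rate $\lambda$, and let $\Ba_r(x)\subset A_{\eps'}$ with $0\le r\le1$. Then there is $w\in K_{\eps'}$ with
\[
\|w-g(x)\|\le L_0r,\qquad\|x^+-w\|\le\eps-\lambda r+C_0r^{1+\beta}.
\]
In particular, $\Ba_{r'}(x^+)\subset A_{\eps'}$ whenever $0\le r'\le\eps'-\eps+\lambda r-C_0r^{1+\beta}$.
\end{lemma}
\begin{proof}
Write $x^+=g(x)+\eps\nu$ and choose a unit vector $e$ with $\nu\cdot Dg(x)e=\lambda$. Put $w=g(x+re)$ and $v=w-g(x)$. Then $\|v\|\le L_0r$ and $\nu\cdot v\ge\lambda r-Cr^{1+\beta}$. The claim follows from
$\|\eps\nu-v\|\le\eps-\nu\cdot v+\|v\|^2/(2\eps)$ and $\Ba_{\eps'}(w)\subset A_{\eps'}$.
\end{proof}

\begin{lemma}\label{lem:marks}
To every critical $\eps\in[\eps_1,\eps_0]$ one can assign a point $m\in Q$ and a unit vector $\nu$ such that any two of the resulting triples satisfy
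\begin{align}
|\eps'-\eps|^{1/(1+\beta)}+\|\nu'-\nu\|^2\le C\big(|\nu\cdot(m'-m)|+\|m'-m\|^2\big). \label{eq:marks}
\end{align}
\end{lemma}
\begin{proof}
For each critical $\eps$ fix an orbit as in Lemma~\ref{lem:orbit}. Put $x=x_0$, $\nu=\nu_0$ and $m=x-\sigma\nu\in A_\eps$, where $\sigma=\eps_1/8$. Let $\eps'=\eps+\delta>\eps$ be another critical bound, with data $x',\nu',m'$. Put $\rho=c_0\delta^{1/(1+\beta)}$, with $c_0$ so small that
\[
\rho\le1,\qquad C_0\rho^{1+\beta}\le\delta/2,\qquad L_0^2\rho\le\eps_1/2.
\]
Choose an integer $J\ge1+2\rho/\delta$ and define
\[
r_j=\min\{\rho,(J+j)\delta/2\}/\pi_j,\qquad-J\le j\le-1.
\]
Since $\pi_j\ge1$ and $\pi_j=\lambda_j\pi_{j+1}$, we have $r_j\le\rho$ and $r_{j+1}\le\lambda_jr_j+\delta/2$. Starting from $r_{-J}=0$, Lemma~\ref{lem:step} gives $\Ba_{r_j}(x_j)\subset A_{\eps'}$ for all these $j$. As $\lambda_{-1}r_{-1}=\rho$, one more application yields $w\in K_{\eps'}$ with
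\[
\|x-w-\eps\nu\|\le L_0\rho,\qquad\|x-w\|\le\eps'-\rho.
\]
On the other hand $\|x'-w\|\ge\eps'$, because $x'\in\Sigma_{\eps'}$. With $\Delta=x'-x$ it follows that
\[
\eps\rho\le\|x'-w\|^2-\|x-w\|^2=2\Delta\cdot(x-w)+\|\Delta\|^2\le2\eps\,\nu\cdot\Delta+2\|\Delta\|^2+L_0^2\rho^2.
\]
Thus $\rho/4\le\nu\cdot\Delta+\|\Delta\|^2/\eps_1$. We insert $\Delta=(m'-m)+\sigma(\nu'-\nu)$ and use $\nu\cdot(\nu'-\nu)=-\|\nu'-\nu\|^2/2$. By the choice of $\sigma$ this gives
\[
\frac\rho4+\frac\sigma4\|\nu'-\nu\|^2\le\nu\cdot(m'-m)+\frac2{\eps_1}\|m'-m\|^2,
\]
which proves \eqref{eq:marks} for $\eps<\eps'$. The version with the two triples exchanged follows from
$\nu\cdot(m'-m)\le|\nu'\cdot(m'-m)|+\frac\sigma8\|\nu'-\nu\|^2+\frac2\sigma\|m'-m\|^2$.
\end{proof}

\begin{theorem}\label{th:sard}
Let $g\in C^{1,\beta}(Q)$ satisfy \eqref{eq:A}, where $0<\beta\le1$ and $n\le1+2\beta$.
\begin{itemize}
\item[(a)] For every $\eps_1\in(0,\eps_0)$, the closure of the set of critical bounds in $[\eps_1,\eps_0]$ has Lebesgue measure zero and upper box dimension at most $(n+1)/(2+2\beta)$.
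\item[(b)] The map $\eps\mapsto A_\eps$ is locally Lipschitz continuous on an open subset of $(0,\eps_0)$ of full measure. For each $\eps$ in this set, $d_h(A_\eps(\widehat g),A_\eps)\le C_\eps\sup_Q\|\widehat g-g\|$ for all continuous $\widehat g$ that are uniformly close enough to $g$.
\end{itemize}
\end{theorem}
\begin{proof}
Part (b) follows from (a), Theorem~\ref{th:holder}, Lemma~\ref{lem:regular} and Lemma~\ref{lem:basic}~(c).

For part (a), note that \eqref{eq:marks} extends to the closure of the set of triples $(\eps,m,\nu)$. It shows that on this closure, $\eps=\eps(m)$ and $\nu=\nu(m)$ are functions of $m$, where $m$ ranges over a compact set $X$. We have to estimate the size of $\eps(X)$. For $m\in X$ and small $r$ consider the convex slab
\[
S(m,r)=\{x\mid\|x-m\|\le r,\ |\nu(m)\cdot(x-m)|\le r^2\},
\]
whose volume is comparable to $r^{n+1}$. If $S(m,r)$ meets $S(m',r)$, then $\|m'-m\|\le2r$ and $|\nu\cdot(m'-m)|\le2r^2+r\|\nu'-\nu\|$. Inserting this into \eqref{eq:marks}, we obtain successively
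\begin{align}
\|\nu'-\nu\|\le Cr,\qquad|\eps'-\eps|\le Cr^{2+2\beta},\qquad S(m',r)\subset S(m,\kappa r), \label{eq:slabs}
\end{align}
with a constant $\kappa\ge1$.

Take a maximal family of disjoint slabs $S(m_i,r)$. It has at most $Cr^{-n-1}$ members, and the sets $X_i=X\cap S(m_i,\kappa r)$ cover $X$. By \eqref{eq:slabs}, each $\eps(X_i)$ has diameter at most $Cr^{2+2\beta}$. This proves the dimension bound.

It remains to show that $\eps(X)$ is a null set when $n+1=2+2\beta$. The slabs $S_i=S(m_i,2\kappa r)$ have bounded overlap. Indeed, for all $S_l$ that meet $S_i$, the disjoint slabs $S(m_l,r)$ lie in $S(m_i,2\kappa^2r)$. Since $X$ is compact,
\begin{align}
\sum_i\vol(S_i\setminus X)\le C\vol\big((X+\Ba_{2\kappa r})\setminus X\big)\to0\qquad(r\to0). \label{eq:holes}
\end{align}
Fix an integer $J\ge1$ and let $Z_i=(S(m_i,r)-m_i)/J$. Call the index $i$ \emph{full} if $x+Z_i$ meets $X$ for every $x\in S(m_i,\kappa r)$. All these translates lie in $S_i$. If $i$ is not full, then $\vol(S_i\setminus X)\ge cJ^{-n}r^{n+1}$. By \eqref{eq:holes} there are only $o(r^{-n-1})$ such indices, and their sets $\eps(X_i)$ have total measure $o(1)$.

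Let $i$ be full and $m\in X_i$. Divide the segment from $m_i$ to $m$ into $J$ equal parts, and move each inner division point into $X$ by a vector of $Z_i$. Consecutive points $y,y'$ of this chain satisfy
\[
\|y'-y\|\le Cr/J,\qquad|\nu(m_i)\cdot(y'-y)|\le Cr^2/J,\qquad\|\nu(y)-\nu(m_i)\|\le Cr.
\]
So \eqref{eq:marks} gives $|\eps(y')-\eps(y)|\le C(r^2/J)^{1+\beta}$. Summing over the chain, we see that $\eps(X_i)$ has diameter at most $CJ^{-\beta}r^{n+1}$. Altogether, $\eps(X)$ has measure at most $CJ^{-\beta}+o(1)$, with $C$ independent of $J$. Now let $r\to0$ and then $J\to\infty$.
\end{proof}

\subsection{Gradient Steps}
For a single objective, such as a fixed weighted sum, extremal orbits are themselves descending. This reduces the problem to the classical theorem of Sard \cite{Sar42}: the critical values of a real $C^n$ function on an open subset of $\R^n$ form a null set. (For $n=1$, Theorem~\ref{th:holder} already gives the order $1$.)

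\begin{theorem}\label{th:gradient}
Let $n\ge2$, let $f$ be of class $C^{n+1}$ near $Q$, and let $g(x)=x-t\nabla f(x)$ satisfy \eqref{eq:A}, where $t>0$ and $t\max_Q\|\nabla^2f\|<1$. Then the conclusion of Theorem~\ref{th:sard}~(b) holds.
\end{theorem}
\begin{proof}
It suffices to show that almost every bound is regular. Let $\eps\in(0,\eps_0)$ be critical, with an orbit as in Lemma~\ref{lem:orbit}, and put $v_j=x_{j+1}-x_j$. Since $x_j\in\Sigma_\eps$,
\[
\|v_j+t\nabla f(x_j)\|=\eps\le\|x_j-g(x_j)\|=\|t\nabla f(x_j)\|.
\]
Hence $\nabla f(x_j)\cdot v_j\le-\|v_j\|^2/(2t)$, and so $f(x_{j+1})\le f(x_j)-c\|v_j\|^2$. It follows that $v_j\to0$ as $j\to-\infty$. Moreover $\limsup_{j\to-\infty}\lambda_j\ge1$, because $\pi_j\ge1$. A subsequence therefore converges to a point $x$ for which the constant orbit is extremal, with normal $\nu$ and rate $\lambda\ge1$.

Suppose that $\lambda>1$, and choose $r_*\in(0,1]$ with $C_0r_*\le\lambda-1$, where we take $\beta=1$. For $r\le r_*$ and small $\delta>0$, Lemma~\ref{lem:step} shows that $\Ba_r(x)\subset A_{\eps+\delta}$ implies $\Ba_{r+\delta}(x)\subset A_{\eps+\delta}$. Thus $\Ba_{r_*}(x)$ lies in every $A_{\eps+\delta}$, and hence in $A_\eps$. The same lemma with $\eps'=\eps$ now gives $\dist(x,K_\eps)\le\eps-r_*$, which is false. So $\lambda=1$.

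The point $x$ minimizes $\|x-g(\cdot)\|$ on the ball $\Ba_\eps(g(x))\subset A_\eps$, whose outer normal at $x$ is $\nu$. Therefore $Dg(x)^\top\nu$ is a nonnegative multiple of $\nu$, and so it equals $\nu$. As $\eps\nu=t\nabla f(x)$, this means $\nabla^2f(x)\nabla f(x)=0$. Thus $\eps^2$ is a critical value of the $C^n$ function $t^2\|\nabla f\|^2$.
\end{proof}

\section{Adaptive Subdivision Algorithm}
\label{sec:algorithm}
We now turn these estimates into convergence rates. Let $g$ have Lipschitz constant $L_0$, and suppose that a number $L>L_0$ is known. We also assume that $g$ is \emph{open}, i.e.\ that it maps open subsets of $\inte Q$ to open sets. This holds for $g(x)=x+tv(x)$ whenever $tv$ has a Lipschitz constant less than $1$.

\subsection{The Algorithm and Its Convergence}
Algorithm~\ref{algo} maintains a set $I_s$, the union of all \emph{frozen} boxes, and a collection $\cB_s$ of undecided boxes. Boxes are closed cubes, and $c(B)$ is the center of $B$. Boxes of level $s$ arise by bisecting all edges of the boxes of level $s-1$ and have diameter $2h_s$, where $h_s=2^{-s}h_0$.

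\begin{algorithm}
\caption{(Subdivision with frozen boxes)}\label{algo}
Let $0<\eps<\eps_0$, $I_{-1}=\emptyset$ and $Q_{-1}=Q$. Divide $Q$ into congruent cubes of level $0$ such that $(2L+4)h_0\le\min\{\eps,\eps_0-\eps\}$. For $s=0,1,\ldots$ perform three steps.
\begin{itemize}
\item[(i)] \textbf{Subdivision.} Let $\widehat\cB_s$ consist of the level $s$ boxes contained in boxes of $\cB_{s-1}$ (all level $0$ boxes if $s=0$). Let $P_s$ consist of the centers of all frozen boxes and of all level $s$ boxes in $I_{s-1}$ that meet $\partial I_{s-1}$.
\item[(ii)] \textbf{Selection.} For $r>0$ let $\cC(r)$ be the largest subcollection of $\widehat\cB_s$ such that each of its boxes $B$ satisfies $\|c(B)-g(y)\|\le r$ for some $y$ that lies in $P_s$ or is the center of a box of $\cC(r)$. By repeatedly discarding boxes without such a $y$, compute
\[
\cC^-=\cC(\eps-h_s),\qquad\cC^+=\cC(\eps+(L+1)h_s).
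\]
\item[(iii)] \textbf{Freezing.} Freeze the boxes of $\cC^-$, and set
\[
I_s=I_{s-1}\cup\bigcup_{B\in\cC^-}B,\qquad\cB_s=\cC^+\setminus\cC^-,\qquad Q_s=I_s\cup\bigcup_{B\in\cB_s}B.
\]
\end{itemize}
\end{algorithm}

\begin{lemma}\label{lem:sandwich}
With $\delta_s=(L+2)h_s$ we have
\[
A_{\eps-\delta_s}\subset I_s\subset A_\eps\subset A_{\eps+(L-L_0)h_s}\subset Q_s\subset A_{\eps+\delta_s},
\]
and no box of $\cB_s$ meets $A_{\eps-\delta_s}$.
\end{lemma}
\begin{proof}
We use induction on $s$. Every point in a box of $\cC(r)$ is the end of an $(r+h_s)$-orbit that is infinite or starts in $P_s\subset A_\eps$. This gives $I_s\subset A_\eps$ and $Q_s\subset A_{\eps+\delta_s}$.

Let $\eps'$ be one of the numbers $\eps-\delta_s$ and $\eps+(L-L_0)h_s$. Then $\eps'\ge L_0h_0$ and $A_{\eps'}\subset Q_{s-1}$. The remaining assertions follow if the boxes of $\widehat\cB_s$ that meet $A_{\eps'}$ all belong to $\cC(r)$ for $r=\eps'+(L_0+1)h_s$. We check that these boxes form a collection with the property in step (ii).

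Let $x\in B\cap A_{\eps'}$, and choose $y\in A_{\eps'}$ with $\|x-g(y)\|\le\eps'$. If $y$ lies in a box of $\widehat\cB_s$, then that box meets $A_{\eps'}$ and its center serves for $B$. Otherwise $y\in I_{s-1}$, and we replace $y$ by a minimizer of $\|x-g(\cdot)\|$ on $I_{s-1}$. If $y\in\partial I_{s-1}$, there is a point of $P_s$ within $h_s$ of $y$, and it serves for $B$. If $y$ is an interior point, openness forces $g(y)=x$. Then the center $y'$ of a frozen box containing $y$ satisfies $\|c(B)-g(y')\|\le h_s+L_0h_0\le r$.
\end{proof}

\begin{theorem}\label{th:algorithm}
Let $n\ge2$, and let $g$ be an open Lipschitz map satisfying \eqref{eq:A}. Then $I_s\subset A_\eps\subset Q_s$ for all $s$. For almost every $\eps\in(0,\eps_0)$ the following holds as $s\to\infty$.
\begin{itemize}
\item[(a)] Steps $0,\ldots,s$ require $O(h_s^{1-n})$ evaluations of $g$ in total, and $\vol(Q_s\setminus I_s)=O(h_s)$.
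\item[(b)] $d_h(I_s,Q_s)=O(h_s^{2/(n+1)})$.
\item[(c)] Under the assumptions of Theorem~\ref{th:sard} or Theorem~\ref{th:gradient}, $d_h(I_s,Q_s)=O(h_s)$.
\end{itemize}
\end{theorem}
\begin{proof}
Parts (b) and (c) follow from Lemma~\ref{lem:sandwich} and the theorems of Section~\ref{sec:dependence}. For (a), let $\eps$ be a point of differentiability of the monotone function $\eps\mapsto\vol A_\eps$. The volume bound is then immediate.

All values of $g$ are stored. In step $s+1$, new values are needed at the centers of those level $s+1$ boxes that lie in a box of $\cB_s$, or that lie in $I_s$ and meet $\partial I_s$. All these boxes are contained in $A_{\eps+\delta_s}$. None of them meets $A_{\eps-2\delta_s}$. For the first kind this is part of Lemma~\ref{lem:sandwich}. A box of the second kind has diameter $h_s<\delta_s$, so by Lemma~\ref{lem:basic}~(b) it would otherwise lie in $\inte A_{\eps-\delta_s}\subset\inte I_s$. The number of new evaluations is therefore at most
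\[
Ch_s^{-n}\vol(A_{\eps+\delta_s}\setminus A_{\eps-2\delta_s})=O(h_s^{1-n}).
\]
Summing the geometric series completes the proof.
\end{proof}

The quantity $d_h(I_s,Q_s)$ can be computed from the output and bounds the error of both approximations. Since $A_\eps$ contains a ball, at least $ch_s^{-n}$ boxes of level $s$ are needed to cover it, and at least $ch_s^{1-n}$ to cover its boundary alone.

\subsection{Application to Multiobjective Optimization}
Suppose that we know approximations $\widetilde f_i$, of class $C^3$ near $Q$, with $\|\nabla\widetilde f_i-\nabla f_i\|\le\bar\eps$ on $Q$. Their steepest descent direction $\widetilde q$ need not be Lipschitz continuous \cite{Sva18}. However, it can be smoothed at the price of an arbitrarily small increase of the error bound. For $\mu>0$ let $\alpha(x)$ minimize
\begin{align}
\Big\|\sum_{i=1}^k\alpha_i\nabla\widetilde f_i(x)\Big\|^2+\mu\sum_{i=1}^k\alpha_i\log\alpha_i \label{eq:entropy}
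\end{align}
over the unit simplex, and put $q_\mu(x)=-\sum_i\alpha_i(x)\nabla\widetilde f_i(x)$. The minimizer is unique, interior and nondegenerate, so $q_\mu\in C^2$ by the implicit function theorem.

\begin{corollary}
Let $n\ge2$ and $g(x)=x+tq_\mu(x)$, where $t>0$ and $tq_\mu$ has a Lipschitz constant less than $1$. Assume \eqref{eq:A} and $t(\bar\eps+\sqrt{\mu\log k})<\eps<\eps_0$. Then $\PSsub\cap Q\subset A_\eps\subset Q_s$. For almost every such $\eps$, Algorithm~\ref{algo} needs $O(h_s^{1-n})$ evaluations, and $d_h(Q_s,A_\eps)$ is $O(h_s)$ if $n\le3$ and $O(h_s^{2/(n+1)})$ if $n\ge4$.
\end{corollary}
\begin{proof}
Let $x\in\PSsub\cap Q$. As in \cite[Lemma 3.2]{PD16}, we insert the exact multipliers of $x$ into \eqref{eq:entropy}. This gives $\|q_\mu(x)\|^2-\mu\log k\le\bar\eps^2$, so the constant sequence $x$ is an $\eps$-orbit. The rest is Theorem~\ref{th:algorithm}.
\end{proof}

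\section{Optimality of the Orders}
\label{sec:sharp}
In this section we show that neither the exponent in Theorem~\ref{th:holder} nor the condition $n\le1+2\beta$ in Theorem~\ref{th:sard} can be improved.

\begin{theorem}\label{th:sharp}
Let $0<\beta\le1$, $n>1+2\beta$ and $\gamma>2/(n+1)$. There are a problem \eqref{eq:MOP} with $2^{n-1}$ objectives with locally Lipschitz gradients, a cube $Q$ and $\eta\in(0,1)$ with the following properties.
\begin{itemize}
\item[(a)] The steepest descent map $g(x)=x+q(x)$ is open and of class $C^{1,\beta}$ on $Q$, and $g(Q)+\Ba_2\subset\inte Q$.
\item[(b)] For every $\eps\in[1,1+\eta]$ and all small $\delta>0$ we have $d_h(A_{\eps+\delta},A_\eps)\ge c\delta^\gamma$. In particular, the coverings of Algorithm~\ref{algo} satisfy $d_h(Q_s,A_\eps)\ge ch_s^\gamma$ for large $s$.
\end{itemize}
Moreover, given any integer $r\ge2$ and any $\gamma>0$, the same is true with $g\in C^r(Q)$ for all sufficiently large $n$.
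\end{theorem}

We write $x=(z,y)\in\R^{n-1}\times\R$. The map will push $y$ downwards with a speed whose critical values fill an interval. The critical points lie over a Cantor set of values of $z$. In the gaps of this set the speed is larger, which prevents the errors from carrying a gain in height from one critical point to the others.

\begin{proof}
\emph{Step 1: Functions of one variable.} For an odd integer $b\ge3$ let $\Gamma_b\subset[0,1]$ be the set of numbers that have an expansion in base $b$ with even digits only. Its gaps have the form $(s_0,s_0+b^{-\ell})$. On such a gap put
\[
D_b(s)=b^{-\ell}\sin\big(\pi b^\ell(s-s_0)\big),
\]
and let $D_b=0$ elsewhere on $\R$. This function is $\pi$-Lipschitz and takes values in $[0,1]$. For $e>0$, the power $D_b^e$ is a sum of rescaled bumps with disjoint interiors of their supports. Hence it belongs to $C^{j,\alpha}$ whenever $j+\alpha\le e$ and $0<\alpha\le1$. Furthermore,
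\begin{align}
c|s'-s|^{e+1}\le\Big|\int_s^{s'}D_b^e\Big|\le C|s'-s|^{e+1}\qquad(s\in\Gamma_b,\ s'\in[0,1]). \label{eq:integral}
\end{align}
The upper bound follows from $D_b(s)=0$. For the lower bound, the interval between $s$ and $s'$ contains some $(ib^{-\ell},(i+1)b^{-\ell})$ with $i$ odd and $b^{-\ell}\ge|s'-s|/(3b)$. This subinterval misses $\Gamma_b$, and $D_b\ge2\dist(\cdot,\Gamma_b)$ on $[0,1]$.

For an integer $a\ge1$ put
\[
\widetilde b=b^{a+1},\qquad M=\frac{b+1}2,\qquad\widetilde M=\frac{\widetilde b+1}2,\qquad N=M^{n-1}\widetilde M,\qquad p=\frac{\log N}{\log\widetilde b}.
\]
Then $p\to(n+a)/(a+1)$ as $b\to\infty$. For the main assertion we take $a=1$ and $b$ so large that $p>\max\{1+\beta,1/\gamma\}$. For the last assertion we take $a=r$, and $n$ and $b$ so large that $p>\max\{r,1/\gamma\}$. Define
\[
\chi(s)=c_1\int_0^sD_b^{(a+1)p-1},\qquad\widetilde\chi(s)=c_2\int_0^s\big(D_{\widetilde b}+\tanh\dist(\cdot,[0,1])\big)^{p-1},
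\]
normalized by $\chi(2/b)=\widetilde\chi(2/\widetilde b)=1/N$. If $s=\sum_{\ell\ge1}2d_\ell b^{-\ell}\in\Gamma_b$, then $[0,s]$ splits into $d_\ell$ intervals of length $2b^{-\ell}$ for each $\ell$. On each of them, $D_b$ is a copy of its restriction to $[0,2/b]$, with argument and value scaled by $b^{1-\ell}$. The same holds for $\widetilde b$. Since $b^{(a+1)p}=\widetilde b^{\,p}=N$, we obtain
\begin{align}
\chi\Big(\sum_\ell2d_\ell b^{-\ell}\Big)=\sum_\ell d_\ell N^{-\ell},\qquad\widetilde\chi\Big(\sum_\ell2\widetilde d_\ell\,\widetilde b^{-\ell}\Big)=\sum_\ell\widetilde d_\ell N^{-\ell} \label{eq:digits}
\end{align}
for all digits $0\le d_\ell<M$ and $0\le\widetilde d_\ell<\widetilde M$. The function $\widetilde\chi$ is strictly increasing, has bounded derivative and is unbounded in both directions. It satisfies
\begin{align}
c\min\{d,d^p\}\le\widetilde\chi(s+d)-\widetilde\chi(s)\le Cd^p\qquad(s\in\Gamma_{\widetilde b},\ d\ge0). \label{eq:chitilde}
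\end{align}
This follows as in \eqref{eq:integral}, because at least half of $[s,s+d]$ lies in $[0,1]$ or in $[1,\infty)$.

\emph{Step 2: The map.} With a constant $H\ge1$ to be fixed in Step 3, let
\[
V(z)=\sum_{i=1}^{n-1}M^{i-1}\chi(z_i),\qquad\psi(y)=M^{n-1}\widetilde\chi(Hy),\qquad W(z)=\sum_{i=1}^{n-1}D_b(z_i)^{2a}.
\]
Choose $\eta\in(0,1)$ with $\eta\psi'\le1/2$. Choose a smooth function $\theta$ that vanishes on $[-1,2]$, satisfies $0\le\theta'\le1/2$ and is unbounded in both directions. We set
\[
\varphi(z,y)=1+\eta\big(V(z)+\psi(y)\big)+W(z),\qquad g(z,y)=\big(Tz,\ y-\varphi(z,y)\big),
\]
where $(Tz)_i=z_i-\theta(z_i)$. Note that $T$ fixes the coordinates lying in $[-1,2]$ and keeps the others in their half-lines $(-\infty,-1]$ or $[2,\infty)$.

By Step 1, $g\in C^{j,\alpha}$ for $j+\alpha\le\min\{p,2a\}$, which is the required smoothness. Its Jacobian is triangular with diagonal entries at least $1/2$, so $g$ is open and each component increases in its own variable. Since $V$ and $W$ are bounded, $g(Q)+\Ba_2\subset\inte Q$ holds for $Q=[-R,R]^n$ with $R$ large.

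\emph{Step 3: An upper barrier for $A_\eps$.} Let $\eps=1+\eta\tau$ with $\tau\in[0,1]$, and expand $\tau$ in base $N$. Each digit can be written as $\sum_{i<n}M^{i-1}d_i+M^{n-1}\widetilde d$ with $0\le d_i<M$ and $0\le\widetilde d<\widetilde M$. By \eqref{eq:digits} there is therefore a point $(z^*,y^*)$ with
\[
z^*\in\Gamma_b^{n-1},\qquad Hy^*\in\Gamma_{\widetilde b},\qquad V(z^*)+\psi(y^*)=\tau.
\]
Define
\[
u(z)=y^*+\frac1{20a}\sum_{i=1}^{n-1}\Big|\int_{z_i^*}^{z_i}D_b^a\Big|.
\]
Since $D_b(z_i^*)=0$, the gradient of $u$ exists and is $\frac14$-Lipschitz. Moreover $2\|\nabla u\|^2\le W$, and $u$ and $\nabla u$ take the same values at $z$ and $Tz$.

Let $\rho\le1$ be the distance in the maximum norm from $z^*$ to the projection of $z$ onto $[0,1]^{n-1}$. By \eqref{eq:integral},
\[
u(z)-y^*\ge c\rho^{a+1},\qquad V(z^*)-V(z)\le C\rho^{(a+1)p}.
\]
For large $H$, \eqref{eq:chitilde} then gives $\psi(u(z))-\psi(y^*)\ge cH\rho^{(a+1)p}$. These constants do not depend on $H$, $\eta$ or $\tau$. We can thus fix $H$ so large that
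\begin{align}
V(z)+\psi(u(z))\ge\tau\qquad\text{for all }z\text{ and all }\tau\in[0,1]. \label{eq:barrier}
\end{align}

Consider one step $(z',y')=g(z,y)+(v,v_n)$ of an $\eps$-orbit. As $\eps\le2$, we have $v_n\le\eps-\|v\|^2/4$. In addition,
\[
u(z')\ge u(z)+\nabla u(z)\cdot v-\|v\|^2/8\ge u(z)-W(z)-\|v\|^2/4.
\]
For the height $E(z,y)=y-u(z)$, these inequalities and \eqref{eq:barrier} yield
\[
E(z',y')\le E(z,y)-\eta\big(V(z)+\psi(y)-\tau\big)\le E(z,y)-\eta\big(\psi(y)-\psi(u(z))\big).
\]
If $E(z,y)>0$, the height strictly decreases. If $E(z,y)\le0$, then $E(z',y')\le0$, because $\eta\psi'\le1$. A maximizer of $E$ on the compact set $A_\eps$ has a predecessor in $A_\eps$. Consequently, $E\le0$ on $A_\eps$.

\emph{Step 4: The lower bound.} For $0\le d\le1$ the point $x=(z^*,y^*+d)$ satisfies
\[
\|x-g(x)\|=\varphi(x)\le\eps+Cd^p
\]
by \eqref{eq:chitilde}. Hence $x\in A_{\eps+\delta}$ for $d=(\delta/C)^{1/p}$. Since $E(x)=d$ and $E$ is Lipschitz continuous, we get $\dist(x,A_\eps)\ge c\delta^{1/p}\ge c\delta^\gamma$. The assertion on $Q_s$ follows from Lemma~\ref{lem:sandwich}.

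\emph{Step 5: The objectives.} Let $\Lambda\ge\max_i\max_Q|y\,\partial_{z_i}\varphi|$. Let $\zeta$ be smooth and nondecreasing, equal to $-1$ on $(-\infty,-1]$, to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Put
\[
f(z,y)=\int_0^y\varphi(z,s)\,ds+\sum_{i=1}^{n-1}\int_0^{z_i}(\theta+\Lambda\zeta),\qquad f_\omega=f+\Lambda\,\omega\cdot z\quad\big(\omega\in\{-1,1\}^{n-1}\big).
\]
The gradients of these objectives are locally Lipschitz continuous, because $V,W\in C^{1,1}$. Their convex hull is $(\nabla_zf+[-\Lambda,\Lambda]^{n-1})\times\{\varphi\}$. Recall that $\partial_{z_i}\varphi=0$ for $z_i\notin[0,1]$. On $Q$ we therefore have $|\partial_{z_i}f|\le\Lambda$ if $z_i\in[-1,2]$, and $\partial_{z_i}f=\theta(z_i)+\Lambda\operatorname{sign}z_i$ otherwise. The shortest vector of the convex hull is thus $(\theta(z_1),\ldots,\theta(z_{n-1}),\varphi)$. Hence $g(x)=x+q(x)$ on $Q$.
\end{proof}

\section{Conclusion}
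\label{sec:conclusion}
Under the containment condition \eqref{eq:A}, almost every Euclidean error bound makes the attractor of a continuous map quantitatively stable. For $C^{1,\beta}$ maps, \eqref{eq:orders} gives the exact order that can be guaranteed. For open Lipschitz maps in dimension $n\ge2$, freezing interior boxes preserves these orders and reduces the number of evaluations from the order $h^{-n}$ to $h^{1-n}$.

Several questions remain open. Theorem~\ref{th:sharp} shows that no fixed finite smoothness yields an order independent of the dimension. We do not know whether the order is $1$ for all $C^\infty$ maps in a fixed dimension $n\ge4$, as it is for gradient steps. We also do not know whether Theorem~\ref{th:sard} extends to the unsmoothed steepest descent map of smooth objectives. Finally, our proofs use the curvature of the Euclidean ball, so they do not cover componentwise error bounds.

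\end{document}
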